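\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newenvironment{proof}{\par\noindent{\it Proof.} }{\hfill$\square$\par\medskip}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\lK}{\underline{\mathcal{K}}}
\newcommand{\uK}{\overline{\mathcal{K}}}
\newcommand{\lA}{\underline{A}}
\newcommand{\uA}{\overline{A}}
\newcommand{\lf}{\underline{f}}
\newcommand{\cyl}[1]{[\![#1]\!]}
\newcommand{\step}[1]{\par\medskip\noindent{\it #1}\ }

\begin{document}
\title{\bf Kolmogorov complexity density as an ergodic average
on $\Z^d$ (or $\Z^d_+$) shifts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider the full shift over $G=\Z^d$ or $\Z^d_+$ on at least two symbols.
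We prove that the lower Kolmogorov complexity density is, at every point, the
lower ergodic average of a bounded upper semicontinuous function if and only
if $G=\Z_+$. For every $G$, one such function gives equality almost everywhere
for all ergodic measures. Its lower average can be made at least a fixed
positive fraction of the lower density at every point on $\Z^d$, but not on
$\Z^d_+$ with $d\geq 2$. On $\Z$ the best fraction is $1/2$.
\end{abstract}

\begin{flushleft}
{\bf Mathematics Subject Classification (2020).} 68Q30, 37A35, 37B10, 37D35.\\
\medskip
{\bf Keywords.} Brudno's theorem, Kolmogorov complexity, effective dimension,
upper semicontinuous potential, subadditive sequence, pressure.
\end{flushleft}

\section{Introduction}

A. A. Brudno proved that the Kolmogorov complexity per symbol of a typical
sequence of an ergodic source is the entropy of the source \cite{Br}.
Following work of S. G. Simpson \cite{Sim}, T. Fuda and M. Tonozaki extended
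this to $\Z^d$ and $\Z^d_+$ subshifts \cite{FT}, and A. Alpeev extended it to
computable amenable groups \cite{Al}. Fuda and Tonozaki deduced the formula
$$
p(\varphi)=\sup_{\mu}\mu(\mathcal{K}+\varphi)
$$
for the pressure of a bounded upper semicontinuous potential $\varphi$, where
$\mathcal{K}$ is the Kolmogorov complexity density.

The two summands in this formula are of different kinds. The potential
$\varphi$ is an energy attached to one site, and a strict upper bound for it
can be confirmed by looking at finitely many symbols. The density
$\mathcal{K}$ is unaffected by any finite set of symbols. We ask whether this
difference can be removed: \emph{is the complexity density of every
configuration the ergodic average of one upper semicontinuous potential?}

There are three earlier results in this direction. K. R. Parthasarathy
represented the entropy of all stationary measures as the integral of one
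measurable function \cite{Pa,Um}. For a fixed invariant measure,
J. F. C. Kingman's decomposition theorem replaces a subadditive sequence by the
ergodic sums of an integrable function, without changing its growth rate
outside a null set \cite{Ki}. N. Cuneo showed that an asymptotically additive
sequence of continuous functions is uniformly $o(n)$-close to the ergodic sums
of a continuous function \cite{Cu} (see \cite{BI} for set maps). Of these, only
Cuneo's theorem concerns every point. It does not cover general subadditive
sequences, and it cannot cover complexity, since entropy is not a continuous
function of the measure.

Call a bounded upper semicontinuous function on the full shift an
\emph{entropy potential} if its integral with respect to each invariant measure
is the entropy of that measure. By Brudno's theorem, a function answering our
question must be an entropy potential. Our main theorem shows that the answer,
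unlike Brudno's theorem, depends on the index set.

\medskip\noindent{\bf Theorem \ref{main}}
{\it Let $\Omega=\Sigma^G$, where $2\leq|\Sigma|<\infty$.
\begin{enumerate}
\item If $G=\Z_+$, there is an entropy potential $\psi\geq0$ such that
$\lA\psi(\omega)=\lK(\omega)$ for every $\omega\in\Omega$.
\item If $G=\Z^d$, there is an entropy potential $\psi\geq 0$ such that
$\lA\psi\geq\gamma_d\,\lK$ everywhere, where $\gamma_1=1/2$ and
$\gamma_d=3^{-d}$ for $d\geq2$. No entropy potential satisfies this inequality
with a constant greater than $2^{-d}$.
\item If $G=\Z^d_+$ and $d\geq2$, there is an entropy potential $\psi\geq0$,
but no entropy potential satisfies $\lA\psi\geq\gamma\,\lK$ everywhere with a
constant $\gamma>0$.
\end{enumerate}
In particular, a bounded upper semicontinuous $\psi$ with $\lA\psi=\lK$
everywhere exists if and only if $G=\Z_+$.}
\medskip

Here $\lK$ is the lower Kolmogorov complexity density, and $\lA\psi$ is the
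lower limit of the averages of $\psi$ over the same cubes. For binary
sequences, $\lK$ is the effective Hausdorff dimension \cite{Ma}. Thus part 1
expresses the effective dimension of every sequence as a lower ergodic average.
(For the role of such pointwise quantities in dynamics, see \cite{Di}.) We do
not determine the best constant in part 2 when $d\geq2$.

Section 2 fixes the notation and collects the known results that we use.

Section 3 contains the proof of the main theorem. Part 1 follows from a lemma
on general subadditive sequences, which also represents the lower Lyapunov
exponent of a continuous invertible matrix cocycle over a compact space at
every point.

In Section 4, we apply these results to the pressure.

\section{Preliminaries}

Let $d\geq 1$ and let $G=\Z^d$ or $G=\Z^d_+$, where $\Z_+=\{0,1,2,\dots\}$. Put
$$
|g|:=\max_i|g_i|,\qquad \Lambda_n:=\{g\in G:|g|<n\},\qquad t^+:=\max(t,0).
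$$
We fix a finite set $\Sigma$ with $|\Sigma|\geq2$ and a symbol $0\in\Sigma$,
and set $b:=\log_2|\Sigma|$. All logarithms and entropies are in base $2$.

\subsection{Shift dynamical system and ergodic theory}

The shift on $\Omega:=\Sigma^G$ is given by
$(\sigma^g\omega)_i:=\omega_{i+g}$. The cylinder set of
$s\in\Sigma^{\Lambda_n}$ is written $\cyl{s}$. A function on $\Omega$ is
\emph{local} if it depends on finitely many coordinates. For a bounded function
$\psi$ we set
$$
S_n\psi:=\sum_{g\in\Lambda_n}\psi\circ\sigma^g,\quad
A_n\psi:=\frac{S_n\psi}{|\Lambda_n|},\quad
\lA\psi:=\liminf_{n\to\infty}A_n\psi,\quad
\uA\psi:=\limsup_{n\to\infty}A_n\psi .
$$
The same notation is used for a single map $T$, with
$S_n\psi=\sum_{0\leq i<n}\psi\circ T^i$.

We write $M(\Omega,\sigma)$ for the compact set of invariant Borel probability
measures, $h(\mu)$ for the Kolmogorov-Sinai entropy, $\mu(\psi)$ for
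$\int\psi\,d\mu$, and $\lambda$ for the uniform Bernoulli measure. The pressure
of a bounded upper semicontinuous function $\varphi$ is
$p(\varphi):=\sup_\mu(h(\mu)+\mu(\varphi))$, the supremum being over invariant
measures.

\begin{theorem}\label{erg}
\begin{enumerate}
\item The function $h$ is upper semicontinuous on $M(\Omega,\sigma)$, and
$|\Lambda_n|h(\mu)\leq-\sum_{s\in\Sigma^{\Lambda_n}}
\mu(\cyl{s})\log_2\mu(\cyl{s})$ for all $n$.
\item If $\mu=\int\nu\,d\rho(\nu)$ is the ergodic decomposition, then
$h(\mu)=\int h(\nu)\,d\rho(\nu)$.
\item If $\mu$ is ergodic and $\psi$ is bounded and Borel, then
$A_n\psi\to\mu(\psi)$ $\mu$-a.e.
\item If $\varphi$ is continuous on $\Omega$, then
$$
p(\varphi)=\lim_{n\to\infty}\frac1{|\Lambda_n|}\log_2
\sum_{s\in\Sigma^{\Lambda_n}}2^{\max_{\cyl{s}}S_n\varphi}.
$$
\end{enumerate}
\end{theorem}
\begin{proof}See \cite{Ke}.\end{proof}

\subsection{Kolmogorov complexity}

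Let $K(x)$ be the prefix Kolmogorov complexity of a finite string $x$ over
$\Sigma$.

\begin{theorem}\label{kol}
\begin{enumerate}
\item $\sum_x2^{-K(x)}\leq1$.
\item There is an integer $c_0\geq1$ with $K(xy)\leq K(x)+K(y)+c_0$ for all
$x,y$.
\item If $L$ is a computable integer-valued function on a decidable set of
strings and $\sum_x2^{-L(x)}<\infty$, then $K\leq L+O(1)$ on that set.
\end{enumerate}
\end{theorem}
\begin{proof}See \cite{LV}.\end{proof}

As in \cite{FT}, we read patterns as strings through a computable enumeration
of $G$ in which every $\Lambda_n$ is an initial segment. The resulting
complexity of $s\in\Sigma^{\Lambda_n}$ is written $\mathsf{K}(s)$. Put
$$
\kappa_n(\omega):=\frac{\mathsf{K}(\omega\upharpoonright\Lambda_n)}{|\Lambda_n|},
\qquad \lK:=\liminf_{n\to\infty}\kappa_n,\qquad
\uK:=\limsup_{n\to\infty}\kappa_n .
$$
Each $\kappa_n$ is local and rational-valued. The first parts of Theorems
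\ref{erg} and \ref{kol}, with Jensen's inequality, give
\begin{equation}\label{kraft}
|\{s\in\Sigma^{\Lambda_n}:\mathsf{K}(s)<t\}|\leq2^t,\qquad
\mu(\kappa_n)\geq h(\mu)\quad(\mu\in M(\Omega,\sigma)).
\end{equation}
The patterns of $\omega$ on $\Lambda_n$ and on $g+\Lambda_n$ can be computed
from each other, given $g$ and $O(|g|n^{d-1})$ further symbols. Hence there is
a constant $C$ such that
\begin{equation}\label{shift}
|\kappa_n\circ\sigma^g-\kappa_n|\leq C|g|/n\qquad(g\in G,\ n\geq1).
\end{equation}
In particular, $\lK$ is shift-invariant.

\begin{theorem}[Brudno, Fuda-Tonozaki]\label{brudno}
If $\mu\in M(\Omega,\sigma)$ is ergodic, then $\kappa_n\to h(\mu)$ $\mu$-a.e.
\end{theorem}
\begin{proof}See \cite{Br,FT}, and also \cite{Al}.\end{proof}

\begin{definition}[Entropy potential]
An entropy potential is a bounded upper semicontinuous function
$\psi:\Omega\to\mathbb{R}$ such that $\mu(\psi)=h(\mu)$ for all
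$\mu\in M(\Omega,\sigma)$.
\end{definition}

\begin{remark}\label{ae}\rm
By Theorems \ref{erg} and \ref{brudno}, a bounded upper semicontinuous $\psi$
is an entropy potential if and only if $\lA\psi=\lK$ holds $\mu$-a.e. for every
ergodic $\mu$. No entropy potential is continuous, because $\lambda$ is a limit
of measures on finite orbits, and these have entropy zero.
\end{remark}

\section{Relation between Kolmogorov complexity and ergodic averages}

\begin{theorem}\label{main}
Let $\Omega=\Sigma^G$, where $2\leq|\Sigma|<\infty$.
\begin{enumerate}
\item If $G=\Z_+$, there is an entropy potential $\psi\geq0$ such that
$\lA\psi(\omega)=\lK(\omega)$ for every $\omega\in\Omega$.
\item If $G=\Z^d$, there is an entropy potential $\psi\geq 0$ such that
$\lA\psi\geq\gamma_d\,\lK$ everywhere, where $\gamma_1=1/2$ and
$\gamma_d=3^{-d}$ for $d\geq2$. No entropy potential satisfies this inequality
with a constant greater than $2^{-d}$.
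\item If $G=\Z^d_+$ and $d\geq2$, there is an entropy potential $\psi\geq0$,
but no entropy potential satisfies $\lA\psi\geq\gamma\,\lK$ everywhere with a
constant $\gamma>0$.
\end{enumerate}
In particular, a bounded upper semicontinuous $\psi$ with $\lA\psi=\lK$
everywhere exists if and only if $G=\Z_+$.
\end{theorem}

\begin{remark}\rm
The three cases reflect the covering properties of the sets $g+\Lambda_n$. In
$\Z_+$, the base points of a family of such sets are covered by a disjoint
subfamily. In $\Z^d$ one has only the bounded overlap of Besicovitch's lemma,
and in $\Z^d_+$ with $d\geq2$ even this fails. The same distinction appears in
the study of ratio ergodic theorems \cite{Ho}.
\end{remark}

The proof consists of five lemmas. The first one contains part 1.

\begin{lemma}\label{sub}
Let $T$ be a continuous self-map of a topological space $X$ and let $c>0$. Let
$f_n:X\to\mathbb{R}$ $(n\geq1)$ be continuous functions with
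$$
0\leq f_n\leq cn,\qquad f_{n+m}\leq f_n+f_m\circ T^n ,
$$
and put $\lf:=\liminf_nf_n/n$. Then there is an upper semicontinuous function
$\psi$ with $0\leq\psi\leq f_1$ and
$$
\lA\psi(x)=\sup_{i\geq0}\lf(T^ix)\qquad\text{for every }x\in X.
$$
\end{lemma}
\begin{proof}
We start from $f_1$ and lower it in stages. It is lowered only at points where
all its averages up to some time $N$ exceed $f_N/N$, and by an amount
proportional to the square of the excess.

\step{Step 1. Construction.}
Put $f_0:=0$, $N_k:=((k+1)!)^2$ and $R_k:=2cN_k$ for $k\geq0$. For $k\geq1$ put
$$
P_k:=(k+1)R_{k-1}=\frac{2cN_k}{k+1}.
$$
Then $P_k$ increases to infinity, and
\begin{equation}\label{par}
R_{k-1}\leq P_k\leq cN_k,\qquad R_{k-1}+cN_{k+1}\leq R_{k+1}.
\end{equation}
Let $\psi_0:=\psi_1:=f_1$, and for $k\geq1$ define
$$
e_k:=\max_{N_k\leq N<N_{k+1}}
\left(\min_{1\leq j\leq N}A_j\psi_k-\frac{f_N+P_k}{N}\right)^+,\qquad
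\psi_{k+1}:=\psi_k-\frac{e_k^2}{8c}.
$$
By induction these functions are continuous and $0\leq e_k\leq\psi_k\leq c$.
Hence $\psi_k$ decreases to an upper semicontinuous function $\psi$ with
$0\leq\psi\leq f_1$.

If $e_k(y)>t>0$, there is $N=N(y)\in[N_k,N_{k+1})$ such that
\begin{equation}\label{wit}
S_j\psi_k(y)\geq\frac jN\,(f_N(y)+P_k)+tj\qquad(1\leq j\leq N).
\end{equation}
Given $x\in X$ and $n\geq0$, let $\ell_k(t)$ be the number of $i\in[0,n)$ with
$e_k(T^ix)>t$. For any $a\in\mathbb{R}$, the numbers $u_k:=S_n\psi_k(x)-a$ have
the following property:
\begin{equation}\label{half}
u_k\geq\tfrac12u_{k-1}\geq0\ \text{ and }\ \sup_{t>0}t\,\ell_k(t)\leq u_{k-1}
\quad\Longrightarrow\quad u_{k+1}\geq\tfrac12u_k\geq0 .
\end{equation}
Indeed, under these assumptions
$$
u_k-u_{k+1}=\frac1{8c}\int_0^c2t\,\ell_k(t)\,dt
\leq\frac{u_{k-1}}4\leq\frac{u_k}2 .
$$

\step{Step 2. The upper bound.}
Since $\sum_ke_k^2\leq8c^2$, we have $e_k(y)\to0$ for every $y$. If
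$N_k\leq N<N_{k+1}$, then
$$
\inf_{j\geq1}A_j\psi(y)\leq\frac{f_N(y)}N+\frac{P_k}{N_k}+e_k(y).
$$
Hence $\inf_jA_j\psi\leq\lf$ everywhere. Now let $\alpha<\lA\psi(x)$. The
sequence $S_n\psi(x)-\alpha n$ tends to infinity, so it attains its minimum at
some $n=i\geq 0$. Then $A_j\psi(T^ix)\geq\alpha$ for all $j$, and so
$\lf(T^ix)\geq\alpha$. This proves $\lA\psi(x)\leq\sup_i\lf(T^ix)$.

\step{Step 3. A covering estimate.}
We show that, for all $k\geq0$,
\begin{equation}\label{dom}
f_n\leq S_n\psi_k+R_k\qquad(n\geq0).
\end{equation}
For $k=0,1$ this follows from subadditivity.

Let $k\geq1$ and assume (\ref{dom}) for the index $k-1$. Fix $x$, $n$ and
$t>0$. We cover the $\ell_k(t)$ indices counted above by disjoint intervals, as
in Steele's proof of Kingman's theorem \cite{St}: take the smallest such index
$i$ not yet covered, add the interval $[i,i+N(T^ix))$, and repeat.

Only the last interval can extend beyond $[0,n)$. If it does, call it $[r,r+N)$
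and put $\theta:=(n-r)/N$. Otherwise put $r:=n$, $N:=N_k$ and $\theta:=0$. The
interval $[0,r)$ is divided into some number $v$ of selected intervals and at
most $v+1$ gaps. On a selected interval $[i,i+N')$, (\ref{wit}) and (\ref{par})
give
$$
f_{N'}(T^ix)\leq S_{N'}\psi_{k-1}(T^ix)-R_{k-1}-tN'.
$$
On each gap we use (\ref{dom}) for $k-1$. On $[r,n)$, (\ref{wit}) gives
$$
\theta f_N(T^rx)\leq S_{n-r}\psi_{k-1}(T^rx)-t(n-r).
$$
Adding these inequalities and using subadditivity on $[0,r)$, we obtain
\begin{equation}\label{cov}
f_r(x)+\theta f_N(T^rx)+t\,\ell_k(t)\leq S_n\psi_{k-1}(x)+R_{k-1}.
\end{equation}
Since $f_n(x)\leq f_r(x)+cN_{k+1}$, it follows from (\ref{par}) that
\begin{equation}\label{cov2}
t\,\ell_k(t)\leq S_n\psi_{k-1}(x)-f_n(x)+R_{k+1}.
\end{equation}

Now suppose that $m\geq1$ and that (\ref{dom}) holds for all indices up to $m$.
Put $u_k:=S_n\psi_k(x)-f_n(x)+R_{m+1}$. Then $u_0=u_1\geq0$, and (\ref{cov2})
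gives $t\,\ell_k(t)\leq u_{k-1}$ for $1\leq k\leq m$. Applying (\ref{half}) for
$k=1,\dots,m$ gives $u_{m+1}\geq0$, which is (\ref{dom}) for $m+1$. Thus
(\ref{dom}), and with it (\ref{cov}), holds for all $k$.

\step{Step 4. The lower bound.}
As $\lA\psi\circ T=\lA\psi$ and $\psi\geq0$, it suffices to prove that
$0<\alpha<\lf(x)$ implies $\lA\psi(x)\geq\alpha$. Choose $B\geq0$ with
$f_j(x)\geq\alpha j-B$ for all $j\geq0$. For a large integer $q$, let $m$ be
the largest index with $P_m<B+cq$. Then $m\to\infty$ as $q\to\infty$, so
$R_{m-1}=P_m/(m+1)=o(q)$. Put
$$
u_k(n):=S_n\psi_k(x)-\alpha n+B+R_{m-1}\qquad(0\leq n\leq q).
$$
We prove by induction on $k$ that $u_k(n)\geq\frac12u_{k-1}(n)\geq0$ for all
$n\leq q$ simultaneously. This holds for $k=1$, since $S_nf_1\geq f_n$. Assume
it for $k$, and fix $n\leq q$ and $t>0$. By (\ref{half}), we need only check
that $t\,\ell_k(t)\leq u_{k-1}(n)$.

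Suppose first that $k\leq m$. In (\ref{cov}), subadditivity gives
$$
f_r(x)+\theta f_N(T^rx)\geq(1-\theta)f_r(x)+\theta f_{r+N}(x)\geq\alpha n-B.
$$
The required inequality follows, because $R_{k-1}\leq R_{m-1}$.

Suppose next that $k>m$, so that $P_k\geq B+cq$ and $N_k\geq q$. We may assume
that $\ell_k(t)>0$. Let $i<n$ be the first index with $e_k(T^ix)>t$, and let
$N:=N(T^ix)$. Then
$$
f_N(T^ix)+P_k\geq f_{i+N}(x)-ci+B+cq\geq\alpha N.
$$
Since $n-i\leq N$, (\ref{wit}) gives
$u_k(n)-u_k(i)\geq t(n-i)\geq t\,\ell_k(t)$. As $u_k(i)\geq0$, we get
$t\,\ell_k(t)\leq u_k(n)\leq u_{k-1}(n)$.

This completes the induction. Letting $k\to\infty$ in $u_k(q)\geq0$, we obtain
$S_q\psi(x)\geq\alpha q-B-R_{m-1}=\alpha q-o(q)$.
\end{proof}

The next two lemmas give the existence statements in parts 2 and 3.

\begin{lemma}\label{code}
Let $\phi$ be a rational-valued local function with $\mu(\phi)>h(\mu)$ for all
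$\mu\in M(\Omega,\sigma)$. Then $\kappa_n\leq A_n\phi$ on $\Omega$ for all
sufficiently large $n$.
\end{lemma}
\begin{proof}
By compactness and the upper semicontinuity of $h$, there is a rational
$\epsilon>0$ with $p(-\phi)<-2\epsilon$. The function
$$
L(s):=\Bigl\lceil\min_{\cyl{s}}S_n\phi-\epsilon|\Lambda_n|\Bigr\rceil
\qquad(n\geq1,\ s\in\Sigma^{\Lambda_n})
$$
is computable. By Theorem \ref{erg},
$\sum_{s\in\Sigma^{\Lambda_n}}2^{-L(s)}\leq2^{-\epsilon|\Lambda_n|}$ for large
$n$. Theorem \ref{kol} now gives $\mathsf{K}(s)\leq L(s)+O(1)$, which is at most
$\min_{\cyl{s}}S_n\phi$ for large $n$.
\end{proof}

\begin{lemma}\label{exist}
For every $G$ there is an entropy potential $\psi\geq0$. If $G=\Z^d$, it can be
chosen so that $\lA\psi\geq\gamma_d\,\lK$ everywhere.
\end{lemma}
\begin{proof}
\step{Step 1. An allocation.}
Let $G=\Z^d$. We use a lattice version of the nearest-first allocation of
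Hoffman, Holroyd and Peres \cite{HHP}. Enumerate $G$ as $v_1,v_2,\dots$ with
$|v_j|$ nondecreasing. For a local function $\phi\geq0$ and a constant
$\beta\geq0$, put $u_0:=\phi$, $w_0:=\beta$ and
$$
t_j:=\min(u_{j-1},w_{j-1}\circ\sigma^{v_j}),\qquad
u_j:=u_{j-1}-t_j,\qquad w_j:=w_{j-1}-t_j\circ\sigma^{-v_j}.
$$
In words, given $\omega$, each site $y$ starts with supply
$\phi(\sigma^y\omega)$ and demand $\beta$. At step $j$ it sends as much as
possible to $y+v_j$. Its remaining supply and demand are then
$u_j(\sigma^y\omega)$ and $w_j(\sigma^y\omega)$. Define
$$
q_n[\phi,\beta]:=\sum_{j=1}^{|\Lambda_n|}w_{j-1}\circ\sigma^{v_j}.
$$
We have $u_j=(u_{j-1}-w_{j-1}\circ\sigma^{v_j})^+$ and
$w_j=(w_{j-1}-u_{j-1}\circ\sigma^{-v_j})^+$. By induction, lowering $\phi$ or
raising $\beta$ lowers every $u_j$ and raises every $w_j$. Thus
\begin{equation}\label{mono}
q_n[\phi,\beta]\ \text{is nondecreasing in $n$ and $\beta$, and nonincreasing
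in $\phi$.}
\end{equation}
Moreover, $u_{|\Lambda_n|}=(\phi-q_n[\phi,\beta])^+$. For an invariant $\mu$,
the number $\mu(u_j)-\mu(w_j)$ does not depend on $j$. Hence
\begin{equation}\label{left}
\mu\bigl((\phi-q_n[\phi,\beta])^+\bigr)\geq\mu(\phi)-\beta .
\end{equation}
If $G=\Z^d_+$, we put $q_n[\phi,\beta]:=0$. Then (\ref{mono}) and (\ref{left})
hold trivially.

\step{Step 2. Construction.}
Put $c:=|\Sigma|$, $\psi_1:=c$ and $N_0:=1$. Suppose that
$\psi_k:\Omega\to[0,c]$ is local and rational-valued, and that
$\mu(\psi_k)>h(\mu)$ for all invariant $\mu$. This is true for $k=1$. By Lemma
\ref{code}, choose $N_k>kN_{k-1}$ such that
\begin{equation}\label{Nk}
\kappa_n\leq A_n\psi_k\qquad(n\geq N_k).
\end{equation}
Define
$$
e_k:=A_{N_k}\psi_k-\kappa_{N_k},\qquad
s_k(\omega):=\bigl(\psi_k(\omega)
-q_{N_k}[\psi_k,\kappa_{N_k}(\omega)](\omega)\bigr)^+,
$$
$$
\psi_{k+1}:=\psi_k-\frac{e_ks_k}{2ck}.
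$$
These functions are local and rational-valued. Since $0\leq e_k\leq c$ and
$0\leq s_k\leq\psi_k$,
\begin{equation}\label{three}
\psi_k\geq\psi_{k+1}\geq
\max\Bigl\{\Bigl(1-\frac1{2k}\Bigr)\psi_k,\ \psi_k-s_k,\
\psi_k-\frac{e_k}2\Bigr\}.
\end{equation}
The last bound and (\ref{kraft}) give
$\mu(\psi_{k+1})\geq\frac12(\mu(\psi_k)+\mu(\kappa_{N_k}))>h(\mu)$, so the
construction continues. The limit $\psi:=\lim_k\psi_k$ is upper semicontinuous,
takes values in $[0,c]$, and satisfies $\mu(\psi)\geq h(\mu)$.

Suppose that $\mu$ is ergodic and $2\eta:=\mu(\psi)-h(\mu)>0$. We have
$e_k\geq A_{N_k}\psi-\kappa_{N_k}$. So by Theorems \ref{erg} and \ref{brudno},
the sets
$$
E_k:=\{\kappa_{N_k}\leq h(\mu)+\eta\}\cap\{e_k\geq\eta\}
$$
satisfy $\mu(E_k)\to1$. On $E_k$ we have
$s_k\geq(\psi_k-q_{N_k}[\psi_k,h(\mu)+\eta])^+$. The function on the right is at
most $c$, and its integral is at least $\eta$ by (\ref{left}). Hence
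$\liminf_k\mu(e_ks_k)\geq\eta^2$. This contradicts $\sum_ke_ks_k/k\leq2c^2$.
Thus $\mu(\psi)=h(\mu)$ for ergodic $\mu$, and by the ergodic decomposition
$\psi$ is an entropy potential.

\step{Step 3. The lower bound on $\Z^d$.}
Fix $\omega$ and $0<\alpha<\lK(\omega)$, and let $n$ be large. Put $r:=n$ if
$d=1$, and $r:=\lceil n/3\rceil$ if $d\geq2$. Choose $k$ with
$N_k\leq r<N_{k+1}$, so that $k\to\infty$ with $n$, and put $\phi:=\psi_{k+2}$.
By (\ref{Nk}) and (\ref{three}),
\begin{equation}\label{core}
S_r\phi(\omega)\geq(1-1/k)S_r\psi_k(\omega)\geq(1-1/k)\,\alpha|\Lambda_r| .
\end{equation}
For $j\geq k+2$ we have $N_j>kn/3\geq n$. So if $n$ is large enough,
(\ref{shift}) gives
$$
\kappa_{N_j}(\sigma^g\omega)\geq\kappa_{N_j}(\omega)-3C/k\geq\alpha
\qquad(j\geq k+2,\ g\in\Lambda_n).
$$
By (\ref{three}) and (\ref{mono}), at the points $\sigma^g\omega$ with
$g\in\Lambda_n$ we therefore have
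$$
\psi_{j+1}\geq\psi_j-s_j\geq\min(\psi_j,q_n[\phi,\alpha])\qquad(j\geq k+2),
$$
and hence $\psi\geq\min(\phi,q_n[\phi,\alpha])$. This minimum is the amount sent
by the site $g$ in the first $|\Lambda_n|$ steps of the allocation with supply
$\phi$ and demand $\alpha$. Thus $S_n\psi(\omega)$ is at least the total amount
sent by the sites of $\Lambda_n$ in these steps.

If every site of $\Lambda_r$ sends all its supply, then (\ref{core}) gives
$A_n\psi(\omega)\geq\gamma_d\alpha-o(1)$.

Otherwise, some $y\in\Lambda_r$ has supply left. Let
$$
Z:=\{z\in\Z^d:|z|+|z-y|<n\}.
$$
For $z\in Z$ we have $z-y=v_j$ with $j\leq|\Lambda_n|$. Since $y$ still has
supply after step $j$, the demand of $z$ has been met by then. It was met by
sites within distance $|z-y|$ of $z$, and these lie in $\Lambda_n$. Hence
$S_n\psi(\omega)\geq\alpha|Z|$. If $d=1$, then $Z=\{z:|2z-y|<n\}$ and
$|Z|\geq n-1$. If $d\geq2$, then $Z$ contains all $z$ with $|z-y/2|<(n-r)/2$, so
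$|Z|\geq(n-r-1)^d$. Again $A_n\psi(\omega)\geq\gamma_d\alpha-o(1)$.
\end{proof}

We turn to the negative statements. The first task is to turn an inequality
that holds at every point into a uniform one. For $0<a\leq b$, let
$\mathcal{M}_a$ be the set of Borel probability measures $\nu$ on $\Omega$, not
necessarily invariant, such that
$$
\nu(\cyl{s})\leq2^{-a|\Lambda_n|}\qquad(n\geq1,\ s\in\Sigma^{\Lambda_n}).
$$

\begin{lemma}\label{unif}
Let $\psi$ be bounded and upper semicontinuous, and suppose that
$\lA\psi\geq\gamma\,\lK$ everywhere, where $\gamma>0$. If
$\nu_L\in\mathcal{M}_a$, $\nu_L\to\lambda$ weakly and $n_L\to\infty$, then
$$
\liminf_{L\to\infty}\nu_L(A_{n_L}\psi)\geq\gamma a .
$$
\end{lemma}
\begin{proof}
Fix $0<\alpha<a$, $t<\gamma\alpha$ and $\epsilon>0$. Put
$U_n:=\{\kappa_n<\alpha\}$, and write $\sigma^{-g}$ for the preimage under
$\sigma^g$. For $s\in\Sigma^{\Lambda_n}$, the set $\sigma^{-g}\cyl{s}$ is covered
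by $|\Sigma|^{|\Lambda_n\setminus(g+\Lambda_n)|}$ cylinders over $\Lambda_n$. By
(\ref{kraft}),
\begin{equation}\label{tail}
\sup_{\nu\in\mathcal{M}_a}\nu(\sigma^{-g}U_n)
\leq2^{-(a-\alpha)|\Lambda_n|+O(|g|n^{d-1})}.
\end{equation}
For each $g$ this is summable in $n$. In particular, we can fix $m_0$ such that
the closed set $P:=\Omega\setminus\bigcup_{n>m_0}U_n$ has $\lambda(P)>0$. Let
$Q\subset P$ be the support of the restriction of $\lambda$ to $P$. We need two
facts.

(a) \emph{If $E$ belongs to the algebra generated by the clopen sets and the
sets $\sigma^{-g}P$, then $\nu\mapsto\nu(E)$ is weakly continuous on
$\mathcal{M}_a$.} Indeed, replacing $P$ by
$\Omega\setminus\bigcup_{m_0<n\leq m}U_n$ turns $E$ into a clopen set. By
(\ref{tail}), the change in measure tends to zero as $m\to\infty$, uniformly on
$\mathcal{M}_a$.

(b) \emph{If $\nu\in\mathcal{M}_a$ and $g\in G$, then
$\nu(\sigma^{-g}(P\setminus Q))=0$.} Let $\nu^{(m)}$ be the product of the
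marginal of $\nu$ on $\Lambda_m$ and the marginal of $\lambda$ on
$G\setminus\Lambda_m$. Then $\nu^{(m)}\in\mathcal{M}_a$ because $a\leq b$.
Also $\nu^{(m)}\ll\lambda$ and $\nu^{(m)}\to\nu$. If $V$ is a cylinder disjoint
from $Q$, then $\sigma^{-g}(P\cap V)$ is null for $\lambda$, hence for each
$\nu^{(m)}$, and hence for $\nu$ by (a). Countably many such $V$ cover
$\Omega\setminus Q$.

On $Q$ we have $\lA\psi\geq\gamma\alpha>t$. So the compact set $Q$ is the union
over $n_0$ of the sets
$$
\{\omega\in Q:A_n\psi(\omega)\geq t\ \text{for all }n\geq n_0\},
$$
which are closed by upper semicontinuity. By Baire's theorem, there are $n_0$
and a cylinder $W$ meeting $Q$ such that $A_n\psi\geq t$ on $Q\cap W$ for all
$n\geq n_0$.

We have $\lambda(P\cap W)>0$. Since $\lambda$ is ergodic, there is a finite set
$F\subset G$ such that $E:=\bigcup_{g\in F}\sigma^{-g}(P\cap W)$ has
$\lambda(E)>1-\epsilon$. By (a), $\nu_L(E)>1-\epsilon$ for large $L$. By (b),
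for $\nu_L$-a.e. $\omega\in E$ there is $g\in F$ with
$\sigma^g\omega\in Q\cap W$. As $\psi$ is bounded,
$A_n\psi\circ\sigma^g-A_n\psi\to0$ uniformly for each $g\in F$. Hence
$\nu_L(\{A_{n_L}\psi\geq t-\epsilon\})>1-\epsilon$ for large $L$. Using the
boundedness of $\psi$ again, we conclude by letting $\epsilon\to0$,
$t\to\gamma\alpha$ and $\alpha\to a$.
\end{proof}

\begin{lemma}\label{obst}
Let $\psi$ be an entropy potential with $\lA\psi\geq\gamma\,\lK$ everywhere,
where $\gamma>0$. If $G=\Z^d$, then $\gamma\leq2^{-d}$. If $G=\Z^d_+$, then
$d=1$.
\end{lemma}
\begin{proof}
We construct configurations in which random patterns are repeated and are
separated by zeros. Entropy counts each pattern once, whereas Lemma \ref{unif}
forces $\psi$ to give weight to the repetitions.

\step{Step 1. Random configurations.}
Let $R\geq2$ be an integer, let $D$ be a multiple of $R$, and let
$\Gamma\subset\Z^d$ be invariant under $D\Z^d$. For $L\geq1$ and $z\in\Z^d$,
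call the set of lattice points in $Lz+[0,L)^d$ the \emph{cell} $z$. The cells
$z\in Ry+[0,R)^d$ form the \emph{block} $y$.

For each block, choose independently a uniformly random pattern of the size of
one cell. Write it in every cell of that block which belongs to $\Gamma$, and
fill all other cells with $0$. This defines a random
$\zeta\in\Sigma^{\Z^d}$. For $g\in\Z^d$, define $\zeta^g\in\Omega$ by
$\zeta^g_i:=\zeta_{g+i}$.

The law of $\zeta^g$ depends only on $g$ modulo $DL\Z^d$, so the average $\mu_L$
of these laws over a period is invariant. As $n\to\infty$, at most
$|\Sigma|^{(R^{-d}+o(1))|\Lambda_n|}$ patterns on $\Lambda_n$ have positive
$\mu_L$-measure. Hence $\mu_L(\psi)=h(\mu_L)\leq bR^{-d}$. Put
$$
m_L(z):=L^{-d}\sum_{g\in\text{cell }z}\mathbb{E}\,\psi(\zeta^g).
$$
These functions are uniformly bounded and $D\Z^d$-periodic. Let $m$ be their
limit along a subsequence $L\to\infty$, and let $\langle m\rangle$ be its mean
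over a period. Then
\begin{equation}\label{mean}
\langle m\rangle\leq bR^{-d},\qquad m(z)\leq0\quad(z\notin\Gamma).
\end{equation}
For the second inequality, note that $\psi$ vanishes at the constant
configuration $0$, whose Dirac measure has entropy zero. By upper
semicontinuity, for each $\epsilon>0$ we have $\psi(\zeta^g)<\epsilon$ at all but
$O(L^{d-1})$ sites $g$ of a cell outside $\Gamma$.

\step{Step 2. Counting.}
In each case we shall find $a>0$, a $D\Z^d$-periodic set $H\subset\Z^d$ of
density $\delta$, and a finite set $\Delta\subset\Z^d$ with these properties:
\begin{enumerate}
\item[(i)] the sets $x+\Delta$ $(x\in H)$ cover each point of $\Gamma$ exactly
once, and each other point at least once;
\item[(ii)] $\sum_{z\in x+\Delta}m(z)\geq\gamma a|\Delta|$ for all $x\in H$.
\end{enumerate}
Sum (ii) over the points $x\in H$ in a period. By (i) and (\ref{mean}), this
gives
\begin{equation}\label{count}
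\gamma a\,\delta|\Delta|\leq\langle m\rangle\leq bR^{-d}.
\end{equation}

\step{Step 3. The case $G=\Z^d$.}
Take $D:=R$, $a:=bR^{-d}$ and
$$
H:=R\Z^d,\qquad\Gamma:=H+\{-1,0\}^d,\qquad\Delta:=\{-R+1,\dots,R-2\}^d .
$$
Then (i) holds, and $\Gamma$ consists of the corner cells of all blocks. Let
$\nu_L$ be the law of $\zeta^0$. The cube $\Lambda_L$ lies in $2^d$ cells of
$\Gamma$ belonging to different blocks, so $\nu_L\to\lambda$.

If $d=1$, an interval of $l$ sites that starts or ends at a block boundary
contains at least $l/R$ of the independent random symbols, because both end
cells of each block are in $\Gamma$. So $\Lambda_n$ contains at least $(2n-1)/R$
of them. For general $d$ the construction is a product, and $\Lambda_n$ contains
at least $R^{-d}|\Lambda_n|$ of them. Thus $\nu_L\in\mathcal{M}_a$.

The cube $\Lambda_{(R-1)L}$ differs from the union of the cells of $\Delta$ by
$O(L^{d-1})$ sites. Hence Lemma \ref{unif} with $n_L:=(R-1)L$ gives (ii) for
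$x=0$, and by periodicity for all $x\in H$. Since $\delta=R^{-d}$,
(\ref{count}) becomes
$$
\gamma\leq\left(\frac{R}{2R-2}\right)^d .
$$
Letting $R\to\infty$ gives $\gamma\leq2^{-d}$.

\step{Step 4. The case $G=\Z^d_+$.}
Take $J:=d(R-1)+1$, $D:=RJ$, $a:=b(3R)^{-d}$ and
$$
H:=\Gamma:=\{z:z_1+\dots+z_d\equiv0\bmod J\},\qquad\Delta:=\{0,\dots,R-1\}^d .
$$
The coordinate sums on $\Delta$ take exactly the values $0,\dots,J-1$, and the
value $0$ is taken only at the origin. So (i) holds, and each block contains a
cell of $\Gamma$.

Fix $x\in H$ and let $\nu_L$ be the law of $\zeta^{Lx}$. Since $Lx+\Lambda_L$ is
the cell $x$, we have $\nu_L\to\lambda$. The cube $Lx+\Lambda_n$ contains at
least $(n/3R)^d$ independent random symbols. Indeed, if $n\leq3RL$, it contains
$\min(n,L)^d$ of them in the cell $x$. If $n>3RL$, it contains at least
$(\frac n{RL}-2)^d\geq(\frac n{3RL})^d$ whole blocks, each of which contributes
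$L^d$. Thus $\nu_L\in\mathcal{M}_a$, and Lemma \ref{unif} with $n_L:=RL$ gives
(ii). Since $\delta=1/J$, (\ref{count}) becomes
$$
\gamma\leq3^dJR^{-d}\leq3^dd\,R^{1-d}.
$$
As $R$ is arbitrary and $\gamma>0$, this forces $d=1$.
\end{proof}

We can now complete the proof of Theorem \ref{main}. For part 1, apply Lemma
\ref{sub} to the one-sided shift with
$$
f_n(\omega):=K(\omega_0\cdots\omega_{n-1})+c_0,\qquad c:=\max f_1 .
$$
This sequence is subadditive by Theorem \ref{kol}, and $\lf=\lK$ is
shift-invariant by (\ref{shift}). We obtain $\lA\psi=\lK$ everywhere, and $\psi$
is an entropy potential by Remark \ref{ae}. Parts 2 and 3 follow from Lemmas
\ref{exist} and \ref{obst}. Finally, a bounded upper semicontinuous $\psi$ with
$\lA\psi=\lK$ everywhere is an entropy potential, so Lemma \ref{obst} with
$\gamma=1$ shows that $G=\Z_+$.\hfill$\square$

\begin{example}[Lyapunov exponents]\rm
Let $T$ be a continuous self-map of a compact metric space $X$, and let
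$B:X\to GL_m(\mathbb{R})$ be continuous. Put
$B_n(x):=B(T^{n-1}x)\cdots B(x)$ and $C_0:=\max_x\log\|B(x)^{\pm1}\|$. The
functions $f_n:=\log\|B_n\|+C_0n$ satisfy the assumptions of Lemma \ref{sub}.
Since $f_{n+1}-f_n\circ T$ is uniformly bounded, $\lf$ is $T$-invariant.
Subtracting $C_0$, we get a bounded upper semicontinuous $\psi$ such that
$$
\liminf_{n\to\infty}\frac1n\log\|B_n(x)\|
=\liminf_{n\to\infty}\frac1n\sum_{i=0}^{n-1}\psi(T^ix)
\qquad\text{for every }x\in X.
$$
\end{example}

We close this section with two limitations on part 1 of Theorem \ref{main}.

\begin{remark}[Upper limits]\rm
No bounded upper semicontinuous $\psi\geq0$ satisfies $\uA\psi=\uK$ everywhere,
for any $G$. Such a $\psi$ would vanish at all fully periodic configurations.
Each set $\{\psi\circ\sigma^g=0\}$ would then be a dense $G_\delta$. The set
$\{\uK\geq b\}$ is also a $G_\delta$, and it is dense because it has full
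$\lambda$-measure. A point in the intersection of all these sets would have
$\uA\psi=0<\uK$.
\end{remark}

\begin{remark}[Computability]\rm
In part 1, $\psi$ is the limit of a decreasing sequence of rational-valued local
functions, and this sequence is computable from the halting problem. No function
with $\lA\psi=\lK$ everywhere, bounded as in part 1, is the limit of a computable
sequence $(\phi_j)_{j\geq1}$ of this kind. We show this by constructing a
computable typical point, as in \cite{GHR}.

Since $\lambda(\phi_j)$ decreases to the computable number $b$, we can pass to a
computable subsequence for which $g_j:=\phi_j-\phi_{j+1}$ satisfies
$\lambda(g_j)\leq4^{-j-2}$. By the ergodic theorem and the maximal ergodic
inequality, for large $n_0$ the closed set
$$
F:=\bigcap_{n\geq n_0}\{A_n\phi_1\geq1/2\}\ \cap
\bigcap_{j,n\geq1}\{A_ng_j\leq2^{-j-2}\}
$$
has $\lambda(F)\geq1/2$. The numbers $\lambda(F\cap\cyl{s})$ are computable
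uniformly in $s$. Indeed, the error from omitting the conditions with large $j$
is effectively bounded by the maximal inequality. For the finitely many
remaining local functions, the error from omitting large $n$ is effectively
bounded by Hoeffding's inequality.

We can therefore compute symbols one at a time while keeping
$\lambda(F\cap\cyl{s})>0$. This gives a computable $\omega\in F$, for which
$\lK(\omega)=0$ and $\lA\psi(\omega)\geq1/4$.
\end{remark}

\section{Representation of the pressure by ergodic averages}

In the variational formula of \cite{FT}, we can now replace $\mathcal{K}$ by a
function of the same class as the energy. The pressure then becomes the value of
an ergodic optimization problem.

\begin{theorem}[Variational principle]
Let $G=\Z^d$ or $\Z^d_+$, and let $\psi$ be an entropy potential on $\Omega$.
For every subshift $Y\subset\Omega$ and every bounded upper semicontinuous
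function $\varphi$ on $Y$, the pressure of $\varphi$ on $Y$ is
$$
p(\varphi)=\max_{\mu\in M(Y,\sigma)}\mu(\psi+\varphi)
=\lim_{n\to\infty}\max_{\omega\in Y}A_n(\psi+\varphi)(\omega).
$$
The equilibrium states of $\varphi$ are exactly the measures in $M(Y,\sigma)$
that maximize the integral of $\psi+\varphi$.
\end{theorem}
\begin{proof}
Put $\chi:=\psi+\varphi$. Then $\mu(\chi)=h(\mu)+\mu(\varphi)$ for
$\mu\in M(Y,\sigma)$, and $\mu\mapsto\mu(\chi)$ is upper semicontinuous on the
probability measures on $Y$. This gives the first equality and the last
assertion.

For the second equality, let $\omega_n$ maximize $A_n\chi$ on $Y$. For invariant
$\mu$ we have $\mu(\chi)=\mu(A_n\chi)\leq A_n\chi(\omega_n)$. Conversely, every
weak limit point of the measures
$|\Lambda_n|^{-1}\sum_{g\in\Lambda_n}\delta_{\sigma^g\omega_n}$ is invariant, so
$\limsup_nA_n\chi(\omega_n)\leq\max_\mu\mu(\chi)$.
\end{proof}

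Lemma \ref{sub} has a similar consequence outside symbolic dynamics.

\begin{theorem}\label{subpress}
Let $T$ be a continuous self-map of a compact metric space, and let $(f_n)$ be a
subadditive sequence of continuous functions with $f_n\geq-C_0n$ for some
constant $C_0$. Then there is a bounded upper semicontinuous $\psi$ such that
$$
\mu(\psi)=\lim_{n\to\infty}\frac{\mu(f_n)}n
$$
for every $T$-invariant Borel probability measure $\mu$.
\end{theorem}
\begin{proof}
Apply Lemma \ref{sub} to $f_n+C_0n$ and subtract $C_0$. This gives $\psi$ with
$\lA\psi=\sup_i\lf\circ T^i$. By Kingman's subadditive ergodic theorem
\cite{Ki}, $f_n/n$ converges $\mu$-a.e. and in $L^1(\mu)$ to an invariant
function. So $\lA\psi=\lim_nf_n/n$ $\mu$-a.e. Integrating and using Birkhoff's
theorem gives the result.
\end{proof}

By the variational principle of Cao, Feng and Huang \cite{CFH}, the subadditive
pressure of such a sequence is $\sup_\mu(h(\mu)+\lim_n\mu(f_n)/n)$. Theorem
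\ref{subpress} therefore shows that the sequence has the same pressure and the
same equilibrium states as a single potential of the class used in
\cite{FT,Ke}.

\end{document}
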